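# Prob-GParareal Converges Doubly Exponentially: A Priori Error Bounds and the Exact Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of convergence of Prob-GParareal, a probabilistic Parallel-in-Time (PinT) solver that samples the Parareal correction from a Gaussian process (GP). The known bound on its Wasserstein error depends on the fill distance of a dataset generated by the algorithm itself, and does not establish a rate in the iteration number $k$. Here, we first prove an a priori bound: with high probability, the error decays like $\exp(-c\tau^k)$, where $\tau\in(1,2]$ is an explicit function of the dimension $d$ and the kernel smoothness $\nu>1$. Then, we prove lower bounds showing that $\tau$ is exact for Matérn and Gaussian kernels, and that $\nu>1$ is necessary. For Matérn kernels and $N$ intervals on a fixed time span, the error is $N^{-\Theta(\tau^k)}$, compared with $N^{-\Theta(k)}$ for Parareal. The proofs show that the sampling noise, introduced to quantify uncertainty, also keeps the training points in general position.

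## 1. Introduction

Parareal (Lions et al., 2001) solves an initial value problem by combining a cheap sequential coarse solver with an accurate fine solver that runs in parallel on $N$ time intervals. Each iteration costs one round of fine solves, so the number of iterations limits the speed-up. For a coarse solver of order $p$, every iteration raises the order of accuracy by $p$, and on bounded time spans the error decays factorially in $k$ (Gander and Hairer, 2008). Newton-based multiple shooting converges quadratically, but needs Jacobians of the fine solver (Chartier and Philippe, 1993).

Several variants try to gain speed by reusing earlier fine solves. Krylov-enhanced Parareal does so for linear problems (Gander and Petcu, 2008). Tan et al. (2026) analyze a nonlinear projection scheme, which in general needs fine solves in its sequential step. GParareal (Pentland et al., 2023a) and nnGParareal (Gattiglio et al., 2024) learn the discrepancy between the solvers with GPs. Prob-GParareal (Gattiglio et al., 2026) samples from the GP posterior and returns a distribution.

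The error bounds for these three GP methods are stated in terms of a fill distance, whose evolution is left open. Gattiglio et al. (2026) study it numerically. For the related stochastic Parareal algorithm, Pentland et al. (2023b) prove linear and factorial-type mean-square bounds. To our knowledge, no result shows that learning the correction with a GP improves the order of convergence of Parareal.

The natural model for such an improvement is the theory of iterations with memory. The secant method in $\mathbb R^d$ has order equal to the positive root of $\tau^{d+1}=\tau^d+1$, provided that its iterates stay in general position (Tornheim, 1964; Ortega and Rheinboldt, 1970). For $d=1$, interpolation of higher degree gives orders approaching $2$ (Traub, 1964; see Jiao and Gao, 2025, for Hölder smoothness). In several dimensions, general position is usually assumed, or enforced by design, for example with random directions (Ye et al., 2024). We borrow the interpolatory viewpoint from this literature, and prove that Prob-GParareal produces general position by itself. Our use of Vandermonde determinants is also related to the flat-limit analysis of Barthelmé and Usevich (2021), where the nodes cluster at a single scale.

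**Contribution.** We improve the main error bound of Gattiglio et al. (2026) in four respects.

- *A priori rate.* Under a step-size condition, we replace the fill-distance terms by an explicit quantity that is doubly exponentially small in $k$ (Theorem 7). The result covers finite sample sizes and random initial conditions.
- *Stability in $N$.* The amplification factor, previously about $4^N$ for the squared error, stays bounded as $N\to\infty$ on a fixed time span.
- *Exact order.* For Matérn and Gaussian kernels, we prove lower bounds of the same order for every problem that satisfies a mild separation condition (Theorem 9).
- *Smoothness threshold.* For Matérn kernels with $\nu\le1$, doubly exponential convergence fails (Proposition 11).

Section 2 recalls the algorithm and the existing bound. Section 3 contains the assumptions and results, and Section 4 discusses their scope. The proofs are in the appendices.

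## 2. Background: Prob-GParareal

Consider $du/dt=h(u)$ in $\mathbb R^d$ on $[0,T]$, with $u(0)=u_0$, and let $\Delta t=T/N$. Let $\mathscr F$ and $\mathscr G$ be the fine and coarse solvers over one interval. As usual, $\mathscr F$ is taken to be exact, so that $u_i:=u(i\Delta t)$ satisfies $u_{i+1}=\mathscr F(u_i)$. The correction function is $f_c:=\mathscr F-\mathscr G$.

The algorithm evolves $n\ge1$ samples $U^{(j)}_{i,k}$. Their initial values $U^{(j)}_{0,k}=U_0^{(j)}$ are drawn once, independently, from a law with mean $u_0$ and covariance $\Sigma_0$. At iteration $0$, one sets $U^{(j)}_{i+1,0}=\mathscr G(U^{(j)}_{i,0})$. The fine solver is run from the sample means, so at iteration $k\geq 1$ the function $f_c$ is known on
$$
X_k:=\{x_{i,k'}:0\le i<N,\ 0\le k'<k\},\qquad x_{i,k}:=\frac1n\sum_{j=1}^nU^{(j)}_{i,k}.
$$

Each coordinate $f_c^{(s)}$ is modeled by a centered GP with covariance $(\omega_k^{(s)})^2K$. The kernel $K$ is fixed and normalized so that $K(x,x)\le1$. The amplitudes $\omega_k^{(s)}$ may depend on earlier iterations. Conditioning on the exact values at $X_k$ gives the posterior mean $\mu_k(x)\in\mathbb R^d$ and the posterior standard deviations $\omega_k^{(s)}\sigma_k(x)$. With $\Gamma_k:=\operatorname{diag}(\omega_k^{(1)},\dots,\omega_k^{(d)})$ and independent $\xi^{(j)}_{i,k}\sim\mathcal N_d(0,I)$, the update rule is
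$$
U^{(j)}_{i+1,k}=\mathscr G(U^{(j)}_{i,k})+\mu_k(U^{(j)}_{i,k})+\sigma_k(U^{(j)}_{i,k})\,\Gamma_k\,\xi^{(j)}_{i+1,k}.\tag{1}
$$
As in the theory of Gattiglio et al. (2026), we study (1) without a nugget and without freezing intervals by a stopping rule.

Let $P_{U_{i,k}}$ be the law at time $i\Delta t$ of a fresh trajectory of (1), with the trained GPs held fixed. The error and the predictive standard deviation are
$$
E_{i,k}:=W_2(\delta_{u_i},P_{U_{i,k}}),\qquad S_{i,k}:=\big(\operatorname{tr}\operatorname{Var}P_{U_{i,k}}\big)^{1/2}.
$$
Thus $E_{i,k}$ is the root mean squared error, and $S_{i,k}\le E_{i,k}$. Both are random, because the dataset is. The main theorem of Gattiglio et al. (2026, Section 4.4) states that
$$
E_{i,k}^2\le\tilde a^{\,i}\operatorname{tr}\Sigma_0+\sum_{l=1}^i\tilde a^{\,i-l}\,\tilde b_{l-1,k},\qquad\tilde a=4(L_{\mathscr G}^2+L_c^2).\tag{2}
$$
Here $L_{\mathscr G}$ and $L_c$ are Lipschitz constants of $\mathscr G$ and $f_c$. The term $\tilde b_{l,k}$ is proportional to a moment of the fill distance of $X_k$ in a ball of fixed radius $\rho$ around $U_{l,k}$.

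Two features limit (2). First, $\tilde a\ge4-o(1)$ for a consistent coarse solver as $\Delta t\to0$. Second, comparing volumes shows that $Nk$ points have fill distance at least $\rho(Nk)^{-1/d}$ in a ball of radius $\rho$. For a fixed radius and moment, the right-hand side of (2) therefore decays at most algebraically in $k$.

## 3. Theoretical analysis

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $|B|$ for the Lebesgue measure of a set $B$. Unless stated otherwise, $C,C_0,C_1,\dots$ are positive constants that depend only on $d$, $K$ and $\nu$. The spread of the initial sample is
$$
\varepsilon_0:=\frac1n\sum_{j=1}^n\|U_0^{(j)}-u_0\|.
$$
It satisfies $\mathbb E\,\varepsilon_0^2\le\operatorname{tr}\Sigma_0$, and it vanishes for a deterministic initial condition.

### 3.2 Kernels and induced RKHS

Let $\mathcal H_K$ be the reproducing kernel Hilbert space (RKHS) of $K$ on $\mathbb R^d$. We call $K$ a *Sobolev kernel of smoothness $\nu>0$* if $\mathcal H_K$ is norm-equivalent to $W_2^{\nu+d/2}(\mathbb R^d)$. The Matérn-$\nu$ kernel is the standard example. The Gaussian kernel is $K(x,x')=\exp(-\|x-x'\|^2/\sigma_{\rm i}^2)$.

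**Assumption 1 (Kernel smoothness $\nu\in(1,\infty]$).** There is $\kappa\ge1$ such that every $g$ with $\|g\|_{\mathcal H_K}\le1$ has the following properties. It is $\kappa$-Lipschitz. For each integer $1\le m<\nu$, it is of class $C^m$, and its Taylor polynomial $T^m_ug$ of degree $m$ at $u$ satisfies
$$
|g(u+z)-T_u^mg(z)|\le\kappa\|z\|^{\min\{m+1,\nu\}}\log(e+1/\|z\|),\qquad u\in\mathbb R^d,\ z\neq0.
$$

The next lemma, proved in Appendix A, parallels the three kernel classes for which (2) was derived.

**Lemma 2.** *Assumption 1 holds in the following cases.*

**(i) Differentiability:** *$K\in C_b^{2q+1}(\mathbb R^d\times\mathbb R^d)$ for an integer $q\ge1$, with $\nu=q+1/2$.*

**(ii) Sobolev norm-equivalence:** *$K$ is a Sobolev kernel of smoothness $\nu>1$.*

**(iii) Smoothness:** *$K\in C_b^\infty$, with any finite $\nu>1$, and the Gaussian kernel, with $\nu=\infty$.*

### 3.3 Preparatory assumptions

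Fix a failure probability $\delta\in(0,1)$.

**Assumption 3 (Solvers and amplitudes).**

(a) For some $\lambda\ge1$ and all $x,x'$, we have $\lambda^{-1}\|x-x'\|\le\|\mathscr F(x)-\mathscr F(x')\|\le\lambda\|x-x'\|$.

(b) For some $0<\omega\le\beta$, we have $\sum_s\|f_c^{(s)}\|_{\mathcal H_K}^2\le\beta^2$, and $\omega\le\omega_k^{(s)}\le\beta$ for all $s$ and $1\le k\le N$.

(c) With $\varrho:=\sqrt{2d\log(4dnN^2/\delta)}$ and $\gamma:=\kappa\beta(1+\varrho)$, we have $2\lambda\gamma\le1$.

We set $\Lambda:=\lambda e^{2\lambda\gamma}$ and fix any number
$$
M\ge\max\{2,\ N,\ n,\ 1/\delta,\ 1/\omega,\ \Lambda^N\}.\tag{3}
$$

**Remark 4.** If $h$ is $L$-Lipschitz, (a) holds with $\lambda=e^{L\Delta t}$ by Grönwall's lemma. RKHS membership is already required for (2). The amplitude bounds and the step-size condition (c) are the additional hypotheses.

For a strictly positive definite kernel, the maximum likelihood amplitude is $\|\mu_k^{(s)}\|_{\mathcal H_K}/\sqrt{\#X_k}$. It lies between $|f_c^{(s)}(x_{0,0})|/N$ and $\|f_c^{(s)}\|_{\mathcal H_K}$, so it satisfies (b) whenever no coordinate of $f_c(x_{0,0})$ vanishes.

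Suppose that $h$ is smooth with compact support and that $\mathscr G$ is an explicit Runge–Kutta method of order $p$. Then $f_c$ is smooth in $(x,\Delta t)$, is supported in the support of $h$, and vanishes to order $p+1$ at $\Delta t=0$. All its Sobolev norms are therefore $O(\Delta t^{p+1})$.

The last assumption is used only for the lower bounds. It excludes accidents such as a coarse trajectory that already passes through the exact solution.

**Assumption 5 (Separation).** The initial condition is deterministic. For $1\le i<N$ and $0\le i'<N$, we have $\|u_i-x_{i',0}\|\ge1/M$, and also $\|u_i-u_{i'}\|\ge1/M$ if $i'\ne i$.

For example, take a Matérn or Gaussian kernel with $K(0,0)=1$, a unit vector $v$, $h\equiv v$, $u_0=0$, and $\mathscr G(x)=x+(\Delta t+\Delta t^3K(x,0))v$. All these distances are then at least $\Delta t^3$ for small $\Delta t$.

### 3.4 Prob-GParareal error bounds

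**Definition 6 (Order of convergence).** For $m\ge0$, let $D_m:=\binom{d+m}{d}$ and $c_m:=\min\{1,\max\{\nu-m,0\}\}$. For $\nu>1$, the order $\tau=\tau(d,\nu)$ is the unique solution in $(1,2]$ of
$$
\sum_{m\ge0}c_m\,\tau^{-D_m}=1.\tag{4}
$$

The solution exists because the left-hand side is strictly decreasing, $\sum_mc_m=\nu>1$, and $D_m\ge m+1$. For $\nu=2$, it is the order of the secant method. Table 1 lists further values.

| | $\nu=3/2$ | $\nu=5/2$ | Gaussian |
|---|---|---|---|
| $d=1$ | 1.37 | 1.74 | 2 |
| $d=2$ | 1.30 | 1.51 | 1.55 |
| $d=3$ | 1.25 | 1.39 | 1.41 |

*Table 1: The order $\tau(d,\nu)$, rounded to two decimals.*

**Theorem 7 (A priori Prob-GParareal error bound).** *Let Assumptions 1 and 3 hold. There is a constant $C_0$ with the following property. Let $k_0$ be the least $k\ge1$ such that $(N\gamma)^{k+1}/(k+1)!\le M^{-C_0}$. With probability at least $1-\delta$, for all $1\le i,k\le N$,*
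$$
W_2(\delta_{u_i},P_{U_{i,k}})\le\Lambda^N\sqrt{\operatorname{tr}\Sigma_0}+2\Lambda^{3N}\varepsilon_0+
\begin{cases}\Lambda^N\dfrac{(N\gamma)^{k+1}}{(k+1)!},&k<k_0,\\[2mm] M^{-\tau^{\,k-k_0}},&k\ge k_0.\end{cases}\tag{5}
$$

The proof is given in Appendix B.3.

**Remark 8.** The first two terms of (5) vanish for a deterministic initial condition. In that case the algorithm is exact after $N$ iterations, so a rate is informative only if it sets in well before $k=N$. Since $2N\gamma\le\log M$ and $l!\ge(l/e)^l$, we always have $k_0\le C\log M$. In the setting of Corollary 10 below, $k_0$ is bounded independently of $N$.

We next show that $\tau$ cannot be improved. The lower bound applies to the predictive standard deviation, which therefore has the same order of convergence as the error.

**Theorem 9 (Lower bound).** *Let Assumptions 3 and 5 hold. With probability at least $1-\delta$, both (5) and the following bounds hold for all $1\le k<i\le N$.*

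**(i) Sobolev kernel of smoothness $\nu>1$:** $\quad E_{i,k}\ge S_{i,k}\ge M^{-C\tau^k}$.

**(ii) Gaussian kernel:** $\quad E_{i,k}\ge S_{i,k}\ge M^{-CN\tau^k}$.

The proof is given in Appendix B.4.

**Corollary 10 (Exact order on a fixed time span).** *Fix $T$, a Lipschitz vector field $h$, a deterministic initial condition, a kernel satisfying Assumption 1, and $B\ge1$. Suppose that Assumption 3(b) holds with $\beta=O(\Delta t^{p+1})$, $p\ge1$, and that $n,1/\delta,1/\omega\le N^B$. There are $c,c'>0$, independent of $N$ and $k$, such that for all large $N$, with probability at least $1-\delta$,*
$$
E_{i,k}\le N^{-c\tau^k},\qquad1\le i,k\le N.
$$
*If Assumption 5 also holds with $M=N^B$, then on the same event, for $1\le k<i\le N$,*
$$
\begin{aligned}
&N^{-c'\tau^k}\le E_{i,k}\le N^{-c\tau^k}&&\text{for a Sobolev kernel of smoothness }\nu,\\
&\log\log(1/E_{i,k})=k\log\tau+O(\log N)&&\text{for the Gaussian kernel }(\nu=\infty).
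\end{aligned}
$$
*In the Sobolev case, the number of iterations needed to reach $\max_iE_{i,k}\le\epsilon$, for $0<\epsilon\le1/N$, is*
$$
\min\Big\{N,\ \log_\tau\frac{\log(1/\epsilon)}{\log N}\Big\}+O(1).
$$

The corresponding count for Parareal is of order $\log(1/\epsilon)/\log N$, already for $u'=-u$. Both algorithms use one fine solve per interval and iteration.

The bound (2) also covers Sobolev kernels with $\nu\le1$. For these kernels, doubly exponential convergence does not occur.

**Proposition 11 (Rough kernels).** *Let $K$ be a Sobolev kernel of smoothness $\nu\in(0,1]$. Let Assumptions 3(b) and 5 hold with $M\ge\max\{2,N,n,1/\delta,1/\omega\}$. With probability at least $1-\delta$, for all $1\le k<N$,*
$$
E_{k+1,k}\ge M^{-C}\quad\text{if }\nu<1,\qquad E_{k+1,k}\ge M^{-CNk}\quad\text{if }\nu=1.
$$

Corollary 10 and Proposition 11 are proved in Appendices B.5 and B.6.

## 4. Discussion

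We have shown that Prob-GParareal has the order of convergence given by (4). The past sample means at each time point approach the solution on a sequence of shrinking scales. The posterior noise spreads each of them in all directions at its own scale, up to a power of $M$. The last $D_m$ means then support polynomial interpolation of degree $m$, and each degree contributes one term to (4).

The results concern exact arithmetic, a fixed input length scale and no nugget. In practice, rounding and regularization limit the attainable accuracy. The constants are not optimized, and $\tau\to1$ as $d\to\infty$. For the Gaussian kernel, we determine $\tau$, but the factor multiplying $\tau^k$ in the exponent is known only up to a factor of order $N$. Our argument uses the sampling noise and the Lipschitz continuity of the GP predictor. It therefore leaves open the orders of deterministic GParareal and of the nearest-neighbor variants.

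## Appendix A. Additional details on the kernels

**Proof of Lemma 2.** Let $\|g\|_{\mathcal H_K}\le1$.

In case (i), derivatives of order at most $q$ are bounded functionals on $\mathcal H_K$, represented by the corresponding derivatives of $K$ (Steinwart and Christmann, 2008, Section 4.3). Hence these derivatives of $g$ are uniformly bounded. For $|\alpha|=q$, the function $K_\alpha:=\partial_x^\alpha\partial_{x'}^\alpha K$ belongs to $C_b^1$, and
$$
|\partial^\alpha g(x)-\partial^\alpha g(x')|^2\le K_\alpha(x,x)-2K_\alpha(x,x')+K_\alpha(x',x')\le C\|x-x'\|.
$$
Taylor's theorem gives (i), and hence also the first part of (iii).

In the remaining cases, $g(x)=\int e^{\mathrm i\zeta\cdot x}\hat g(\zeta)\,d\zeta$ with $\int|\hat g|^2/w\le C$. Here $w(\zeta)=(1+\|\zeta\|^2)^{-\nu-d/2}$ for a Sobolev kernel and $w(\zeta)=e^{-\sigma_{\rm i}^2\|\zeta\|^2/4}$ for the Gaussian kernel (Wendland, 2004, Chapter 10). Since $\int\|\zeta\|^2w<\infty$, the gradient of $g$ is uniformly bounded. Expanding the exponential and applying the Cauchy–Schwarz inequality gives
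$$
|g(u+z)-T^m_ug(z)|^2\le\frac{C}{(m!)^2}\int(\|\zeta\|\|z\|)^{2m}\min\{\|\zeta\|\|z\|,2\}^2\,w(\zeta)\,d\zeta.
$$

For the Gaussian kernel, this is at most $C^{m+1}\Gamma(m+1+d/2)(m!)^{-2}\|z\|^{2m+2}$, and the prefactor is bounded in $m$. For a Sobolev kernel and $\|z\|\ge1$, it is at most $C\|z\|^{2m}$. For $\|z\|<1$, splitting the integral at $\|\zeta\|=1/\|z\|$ bounds it by
$$
C\|z\|^{2m+2}\Big(1+\int_1^{1/\|z\|}t^{2m+1-2\nu}dt\Big)+C\|z\|^{2\nu}\le C\|z\|^{2\min\{m+1,\nu\}}\log(e+1/\|z\|).\qquad\blacksquare
$$

## Appendix B. Proof of theoretical results

### B.1 Prior results from the literature

The mean $\mu_k^{(s)}$ is the orthogonal projection of $f_c^{(s)}$ onto the span of $\{K(x,\cdot):x\in X_k\}$. Moreover, $\sigma_k$ is the power function,
$$
\sigma_k(x)=\sup\{|g(x)|:\|g\|_{\mathcal H_K}\le1,\ g=0\text{ on }X_k\};\tag{6}
$$
see Wendland (2004) and Kanagawa et al. (2018). In particular, $\sigma_{k+1}\le\sigma_k\le1$ and $\sigma_k=0$ on $X_k$. The residual $f_c^{(s)}-\mu_k^{(s)}$ vanishes on $X_k$ and has norm at most $\|f_c^{(s)}\|_{\mathcal H_K}$. Under Assumptions 1 and 3, it follows that
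$$
\|f_c(x)-\mu_k(x)\|\le\beta\sigma_k(x),\qquad\operatorname{Lip}(f_c-\mu_k)\le\kappa\beta,\qquad\operatorname{Lip}(\sigma_k)\le\kappa.\tag{7}
$$

We also need two classical polynomial inequalities.

**Theorem 12 (A. A. Markov; Brudnyi and Ganzburg, 1973).** *Let $Q$ be a real polynomial of total degree at most $J\geq 1$, let $I=[-1,1]^d$, and let $B\subset I$ have positive measure. Then*
$$
\sup_I|\partial_sQ|\le J^2\sup_I|Q|\quad(1\le s\le d),\qquad\sup_I|Q|\le\Big(\frac{4d\,|I|}{|B|}\Big)^J\sup_B|Q|.
$$

Iterating the first inequality shows that every coefficient of $Q$ has modulus at most $J^{2J}\sup_I|Q|$.

### B.2 Auxiliary results

Assumptions 1 and 3 are in force in Appendices B.2–B.4. Let $\mathcal A_k$ be the $\sigma$-field generated by the run up to the end of iteration $k$. For $1\le k\le N$, let $\Omega_k$ be the event that all noise vectors of iteration $k$ have norm at most $\varrho$, and let $\Omega_0$ be the sure event. Since $\mathbb P(\|\xi\|>\varrho)\le2de^{-\varrho^2/(2d)}=\delta/(2nN^2)$, the event $\bigcap_k\Omega_k$ has probability at least $1-\delta/2$.

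Put $b:=\beta(1+\varrho)$ and $a:=\lambda+\gamma$. Then
$$
\kappa b=\gamma,\qquad 1/M\le b\le\gamma\le1/2,\qquad a+\gamma\le\Lambda,\qquad\lambda^{-1}-\gamma\ge\Lambda^{-1}.
$$
One step of (1) is the map $\Phi_\xi(x)=\mathscr F(x)+(\mu_k-f_c)(x)+\sigma_k(x)\Gamma_k\xi$. By (7), for $\|\xi\|\le\varrho$,
$$
\|\Phi_\xi(x)-u_{i+1}\|\le\lambda\|x-u_i\|+b\sigma_k(x)\le a\|x-u_i\|+b\sigma_k(u_i),\tag{8}
$$
$$
\|\Phi_\xi(x)-\Phi_\xi(x')\|\ge\Lambda^{-1}\|x-x'\|.\tag{9}
$$
With the convention $\sigma_0\equiv1$, (8) also holds for the coarse step at iteration $0$. We define the *error radii*
$$
r_{0,k}:=\varepsilon_0,\qquad r_{i+1,k}:=a\,r_{i,k}+b\,\sigma_k(u_i),\qquad R_k:=r_{N,k}.\tag{10}
$$
They are nondecreasing in $i$ and nonincreasing in $k$. For $k\ge1$, they are $\mathcal A_{k-1}$-measurable.

The first lemma adapts the recursion of Gander and Hairer (2008).

**Lemma 13 (Error radii).** *For $k\ge1$, we have $E_{i,k}\le\Lambda^N\sqrt{\operatorname{tr}\Sigma_0}+r_{i,k}$. On $\Omega_k$, we have $\|x_{i,k}-u_i\|\le r_{i,k}$. On $\bigcap_k\Omega_k$, for $1\le k\le N$ and $i<N$,*
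$$
\sigma_k(u_i)\le\kappa\,r_{i,k-1},\qquad R_k\le\Lambda^N\varepsilon_0+\Lambda^N\frac{(N\gamma)^{k+1}}{(k+1)!}.\tag{11}
$$

*Proof.* The noise is independent of the current state and has $L^2$ norm $\sqrt d\le\varrho$. Minkowski's inequality and (7) thus give $E_{i+1,k}\le aE_{i,k}+b\sigma_k(u_i)$. This proves the first claim.

On $\Omega_k$, averaging (8) over the samples gives $\frac1n\sum_j\|U^{(j)}_{i,k}-u_i\|\le r_{i,k}$ by induction on $i$. This proves the second claim.

Since $x_{i,k-1}\in X_k$ and $\sigma_k$ is $\kappa$-Lipschitz, the first inequality of (11) follows. Therefore $r_{i+1,k}\le ar_{i,k}+\gamma r_{i,k-1}$ for $k\ge1$, while $r_{i+1,0}\le ar_{i,0}+\gamma$. Induction and Pascal's rule give
$$
r_{i,k}\le(a+\gamma)^i\varepsilon_0+a^i\gamma^{k+1}\binom i{k+1},
$$
which implies the second inequality. $\blacksquare$

For $k\ge1$, call $(i,k)$ *active* if $r_{i,k}>2\Lambda^N\varepsilon_0$. This event belongs to $\mathcal A_{k-1}$. The next lemma shows that an active sample mean is spread out at the scale of its own error radius, however small that radius is.

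**Lemma 14 (Anti-concentration).** *If $(i,k)$ is active, then $y_{i,k}:=(x_{i,k}-u_i)/r_{i,k}$ satisfies*
$$
\mathbb P(\Omega_k\cap\{y_{i,k}\in B\}\mid\mathcal A_{k-1})\le M^{5d}|B|
$$
*for every Borel set $B$, which may depend measurably on the earlier iterations.*

*Proof.* Condition on $\mathcal A_{k-1}$, and put $\pi_l:=\sigma_k(u_l)-\kappa r_{l,k}$. Then (10) reads $r_{l+1,k}=(a+\gamma)r_{l,k}+b\pi_l$. Since $(i,k)$ is active,
$$
\frac{r_{i,k}}2<r_{i,k}-(a+\gamma)^i\varepsilon_0=b\sum_{l<i}(a+\gamma)^{i-1-l}\pi_l.
$$
Hence some $l<i$ satisfies $\pi_l\ge r_{i,k}/(2bN\Lambda^N)\ge M^{-2}r_{i,k}$. Take the first such $l$, and the first sample $j$ with $\|U_0^{(j)}-u_0\|\le\varepsilon_0$. Both choices are $\mathcal A_{k-1}$-measurable.

Condition further on all noise vectors of iteration $k$ except $\xi:=\xi^{(j)}_{l+1,k}$. We may assume that they have norm at most $\varrho$, since otherwise $\Omega_k$ fails. The state $U^{(j)}_{l,k}$ is now fixed. By (8), it lies within $r_{l,k}$ of $u_l$, so $\sigma_k(U^{(j)}_{l,k})\ge\pi_l$.

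The other samples do not depend on $\xi$. Applying (9) to the later steps of sample $j$, we see that the continuous map $\Psi:\xi\mapsto y_{i,k}$ satisfies
$$
\|\Psi(\xi)-\Psi(\xi')\|\ge\frac{\omega\,\pi_l}{n\Lambda^Nr_{i,k}}\|\xi-\xi'\|\ge M^{-5}\|\xi-\xi'\|.
$$
Its inverse is $M^5$-Lipschitz on its image, so $|\Psi^{-1}(B)|\le M^{5d}|B|$. The density of $\xi$ is at most $1$, and the claim follows. $\blacksquare$

Enumerate the multi-indices as $\alpha_1=0,\alpha_2,\dots$, with nondecreasing degrees $\theta_l:=|\alpha_l|$. The first $D_m$ of them are those of degree at most $m$. Hence
$$
\theta_{l+1}-\theta_l=1\ \text{ if }l\in\{D_0,D_1,\dots\},\qquad\theta_{l+1}=\theta_l\ \text{ otherwise.}\tag{12}
$$
Let $V(z_1,\dots,z_J):=\det[z_l^{\alpha_v}]_{l,v=1}^J$ be the Vandermonde determinant. If $\|z_l\|\le r_l$, $0<r_1\le\dots\le r_J$ and $v_1<\dots<v_J$, then
$$
\Big|\det\big[z_l^{\alpha_{v_{l'}}}\big]_{l,l'=1}^J\Big|\le J!\prod_{l=1}^Jr_l^{\theta_{v_l}}.\tag{13}
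$$
Indeed, the rearrangement inequality, applied to $(\log r_l)$ and $(\theta_{v_l})$, bounds each term of the Leibniz formula by this product.

Whenever $(i,k)$ is fixed, we list the earlier means from the newest to the oldest:
$$
z_l:=x_{i,k-l}-u_i,\qquad r_l:=r_{i,k-l},\qquad1\le l\le k-1.\tag{14}
$$
Then $r_1\le r_2\le\cdots$. If $(i,k-1)$ is active, so is every $(i,k-l)$.

**Lemma 15 (General position).** *Let $C_1:=7d+12$. There is an event $\Omega\subset\bigcap_k\Omega_k$ of probability at least $1-\delta$ on which the following holds for all $0\le i,i'<N$ and $1\le k\le N$.*

(a) *If $1\le J\le k-1$ and $(i,k-1)$ is active, then*
$$
|V(z_1,\dots,z_J)|\ge M^{-C_1J^2}\prod_{l=1}^Jr_l^{\theta_l},\qquad|V(0,z_1,\dots,z_J)|\ge M^{-C_1J^2}\prod_{l=1}^Jr_l^{\theta_{l+1}}.
$$

(b) *If $(i',k)$ is active, then $\|x_{i',k}-u_i\|\ge M^{-C_1}r_{i',k}$.*

*Proof.* Let $Q$ have degree at most $J\le M$, and let $Q_\alpha$ be one of its coefficients. Theorem 12 and the coefficient bound following it give
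$$
\big|\{y\in I:|Q(y)|<M^{-C_1J}|Q_\alpha|\}\big|\le4d\,2^dM^{2-C_1}.\tag{15}
$$

Fix $i,k,J$ and a shift $\iota\in\{0,1\}$. Define
$$
\Delta_l:=\det\big[z_{l'}^{\alpha_{v+\iota}}\big]_{l',v=l}^J,\qquad\Delta_{J+1}:=1.
$$
The two determinants in (a) equal $\Delta_1$ for $\iota=0$ and $\iota=1$, respectively.

Expand $\Delta_l$ along its first row and substitute $z_l=r_ly_{i,k-l}$. This gives a polynomial in $y_{i,k-l}$ of degree at most $\theta_{J+1}\le J$. Its coefficients are $\mathcal A_{k-l-1}$-measurable, and one of them is $r_l^{\theta_{l+\iota}}\Delta_{l+1}$. On $\Omega_{k-l}$, we have $y_{i,k-l}\in I$. By Lemma 14 and (15), the probability that $(i,k-l)$ is active, $\Omega_{k-l}$ holds, and
$$
|\Delta_l|<M^{-C_1J}\,r_l^{\theta_{l+\iota}}\,|\Delta_{l+1}|\tag{16}
$$
is at most $4d\,2^dM^{5d+2-C_1}$. The same bound holds for each failure of (b) on $\Omega_k$, by Lemma 14 applied to a ball of radius $M^{-C_1}$.

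There are at most $3N^4$ such events. Their total probability is at most $12d\,2^dM^{-2d-6}\le1/(2M)\le\delta/2$. Let $\Omega$ be $\bigcap_k\Omega_k$ with these events removed. On $\Omega$, multiplying the reverse inequalities of (16) over $l=1,\dots,J$ gives (a). $\blacksquare$

### B.3 Proof of Theorem 7

We work on $\Omega$. The case $k<k_0$ follows from Lemma 13. By the same lemma, it remains to prove
$$
R_k\le\max\{2\Lambda^{3N}\varepsilon_0,\ M^{-\tau^{k-k_0}}\},\qquad k_0\le k\le N.\tag{17}
$$
Let $\psi(t):=t\log(e+1/t)$, with $\psi(0):=0$. This function is increasing.

**Step 1: the posterior variance on the exact trajectory.** Fix an integer $1\le m<\nu$ with $J:=D_m\le k-1$, and put $\nu_m:=\min\{m+1,\nu\}$. Then $\nu_m=c_0+\dots+c_m$, and $c_j=1$ for $j<m$. Suppose that $i<N$ and that $(i,k-1)$ is active, and use the notation (14).

By Lemma 15(a), there are weights $w_l$ such that $Q(0)=\sum_{l=1}^Jw_lQ(z_l)$ for all polynomials $Q$ of degree at most $m$. Cramer's rule, (13), Lemma 15(a) and (12) give
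$$
|w_l|=\frac{|V(0,z_1,\dots,z_{l-1},z_{l+1},\dots,z_J)|}{|V(z_1,\dots,z_J)|}\le(J-1)!\,M^{C_1J^2}\,r_l^{-\theta_l}\prod_{j<\theta_l}r_{D_j}.
$$
For $\theta_l\le j\le m$, we have $l\le D_j$ and hence $r_l\le r_{D_j}$. Therefore
$$
r_l^{\nu_m-\theta_l}\prod_{j<\theta_l}r_{D_j}\le\prod_{j=0}^mr_{D_j}^{c_j}.
$$

Now let $g$ vanish on $X_k$, with $\|g\|_{\mathcal H_K}\le1$. Then $g(u_i)=\sum_lw_lT^m_{u_i}g(z_l)$. Since $g(u_i+z_l)=0$, Assumption 1 and the monotonicity of $\psi$ yield
$$
|T^m_{u_i}g(z_l)|\le\kappa\,r_l^{\nu_m}\log(e+1/r_l)\le\kappa\,r_l^{\nu_m}\log(e+1/r_1).
$$
Summing over $l$ and using (6), we obtain
$$
\sigma_k(u_i)\le\kappa\,J!\,M^{C_1J^2}\,\psi(r_1)\prod_{j=1}^mr_{D_j}^{c_j}.\tag{18}
$$

**Step 2: a recursion for the radii.** If $(i,k-1)$ is not active, (11) gives $b\sigma_k(u_i)\le2\gamma\Lambda^N\varepsilon_0$. By (10),
$$
R_k\le\Lambda^N\varepsilon_0+N\Lambda^N\max_{i<N}b\sigma_k(u_i).
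$$
We insert the two bounds on $\sigma_k(u_i)$ and use $1+2N\gamma\le\Lambda^N$, $\kappa b\le1/2$ and $N\Lambda^NJ!\le M^{2+J}\le M^{J^2}$. With $C_2:=C_1+1$, this gives
$$
R_k\le\Lambda^{3N}\varepsilon_0+\tfrac12M^{C_2D_m^2}\,\psi(R_{k-1})\prod_{j=1}^mR_{k-D_j}^{c_j}.\tag{19}
$$

**Step 3: a comparison sequence.** For integers $t$, let $\ell_t:=\tau^t+\tau^{t/2}$. By (4), $\eta:=\sum_jc_j\tau^{-D_j/2}-1$ is positive. For $t\ge d+1$, let $m(t)\geq 1$ be the largest integer with $m(t)<\nu$ and $D_{m(t)}\le t$. Every $j>m(t)$ has $c_j=0$ or $D_j>t$. Hence
$$
\sum_{j=0}^{m(t)}c_j\ell_{t-D_j}\ge\ell_t+\eta\,\tau^{t/2}-\frac2{\sqrt\tau-1}.
$$
We can thus choose an integer $t_*\ge d+1$, depending only on $d$ and $\nu$, such that
$$
\sum_{j=0}^{m(t)}c_j\ell_{t-D_j}\ge\ell_t+C_2t^2+t+2,\qquad t>t_*.\tag{20}
$$
Set $C_0:=\ell_{t_*}+2$.

**Step 4: induction.** Fix $k_0\le k\le N$ and suppose that $R_k>2\Lambda^{3N}\varepsilon_0$, since otherwise (17) holds. By monotonicity, the same inequality holds at all earlier iterations. Up to iteration $k$, the terms containing $\varepsilon_0$ in (11) and (19) can therefore be absorbed into the left-hand sides, at the cost of a factor $2$.

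We claim that $R_{k_0+t}\le M^{-\ell_t}$ for $0\le t\le k-k_0$. By (11), $R_{k_0}\le2M^{1-C_0}\le M^{-\ell_{t_*}}$. The claim for $t\le t_*$ follows by monotonicity.

Let $t>t_*$ and assume the claim for smaller indices. Since $\ell_{t-1}\le2^t$,
$$
\psi(R_{k_0+t-1})\le M^{-\ell_{t-1}}(\ell_{t-1}+2)\log M\le M^{-\ell_{t-1}+t+2}.
$$
We may apply (19) with $m=m(t)$, because $D_{m(t)}\le t\le k_0+t-1$. Together with (20), it gives
$$
R_{k_0+t}\le M^{\,C_2t^2+t+2-\sum_{j\le m(t)}c_j\ell_{t-D_j}}\le M^{-\ell_t}.
$$
This proves the claim. As $\ell_t\ge\tau^t$, (17) follows. $\blacksquare$

### B.4 Proof of Theorem 9

Here $\varepsilon_0=0$. A pair is therefore active exactly when its radius is positive, and all radii are at most $bN\Lambda^N\le M^2$.

**Step 1: reduction to the radii.** Given $\mathcal A_{k-1}$, the samples are independent with law $P_{U_{i,k}}$. For an active pair, this gives
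$$
S_{i,k}^2\ge r_{i,k}^2\operatorname{tr}\operatorname{Var}(y_{i,k}\mid\mathcal A_{k-1}).
$$
Apply Lemma 14 to the ball of radius $M^{-5}/8$ around the conditional mean of $y_{i,k}$. Since $\mathbb P(\Omega_k\mid\mathcal A_{k-1})\ge1/2$, the point $y_{i,k}$ lies outside this ball with conditional probability at least $1/4$. Hence $S_{i,k}\ge M^{-9}r_{i,k}$.

For $i>k$, we have $r_{i,k}\ge r_{k+1,k}$. It therefore suffices to bound $L_k:=\log_M(1/r_{k+1,k})$ from above on $\Omega$. By (10),
$$
L_k\le1+\log_M(1/\sigma_k(u_k)).\tag{21}
$$

**Step 2: the training points near $u_k$.** Fix $1\le k<N$, and assume inductively that $L_1,\dots,L_{k-1}$ are finite. Use (14) with $i=k$. Then
$$
r_l\ge r_{k-l+1,k-l}=M^{-L_{k-l}}>0,
$$
and Lemma 15(b) gives $\|z_l\|\ge M^{-C_1}r_l$.

Call the points of $X_k$ other than the $u_k+z_l$ *remote*. Each is at distance at least $M^{-C_1-2}$ from $u_k$. For the points $x_{i',0}$, this is Assumption 5. For $x_{i',k'}$ with $i'\ne k$ and $k'\ge1$, it follows from Assumption 5 and Lemma 13 if $r_{i',k'}\le1/(2M)$, and from Lemma 15(b) otherwise.

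For $1\le J\le k-1$, define
$$
Q(z):=V(z,z_1,\dots,z_J)\prod_{l=1}^Jr_l^{-\theta_l}=\sum_{v=1}^{J+1}Q_vz^{\alpha_v}.
$$
This polynomial vanishes at $z_1,\dots,z_J$. By Lemma 15(a), (12) and (13),
$$
|Q(0)|\ge M^{-C_1J^2}\prod_{j:\,D_j\le J}r_{D_j},\qquad|Q_v|\le J!\prod_{l=v}^Jr_l^{\theta_{l+1}-\theta_l}\le J!\,r_J^{\theta_{J+1}-\theta_v}.\tag{22}
$$
We turn $Q$ into a test function for (6).

**Step 3, case (i): Sobolev kernel.** Fix a smooth function $\chi$, compactly supported in the open unit ball, with $\chi(0)=1$. For smooth compactly supported $\phi$ and $0<\rho\le1$, a change of variables in the Fourier transform gives
$$
\|\phi((\cdot-u)/\rho)\|_{\mathcal H_K}\le C\rho^{-\nu}\|\phi\|_{W_2^{\nu+d/2}}.\tag{23}
$$
Taking $\phi=\chi$ in (6), we obtain, for every $\nu>0$,
$$
\sigma_k(u)\ge C^{-1}\min\{1,\operatorname{dist}(u,X_k)\}^\nu.\tag{24}
$$
Step 2, (21) and (24) give $L_1\le C$, and $L_k\le\nu\max\{L_{k-1},0\}+C$ for $k\geq 2$.

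Let $m:=\lceil\nu\rceil-1$ and $J:=D_m$. The preceding bounds give $L_k\le C$ for $k\le J$. For $k>J$, set
$$
\rho:=M^{-C_1-4}r_J\le\min\{1,r_J\},\qquad g(u_k+z):=Q(z)\chi(z/\rho).
$$
The factor $Q$ vanishes at $z_1,\dots,z_J$. By Step 2, the cutoff vanishes at the $z_l$ with $l>J$ and at the remote points. Thus $g=0$ on $X_k$. As $\theta_{J+1}=m+1$, (22) and (23) give
$$
\|g\|_{\mathcal H_K}\le C\rho^{-\nu}\sum_v|Q_v|\rho^{\theta_v}\le C\rho^{-\nu}r_J^{m+1}\le M^Cr_J^{m+1-\nu}.
$$
Since $c_m=\nu-m$, it follows from (6) and (22) that $\sigma_k(u_k)\ge M^{-C}\prod_{j=0}^mr_{D_j}^{c_j}$. Therefore
$$
L_k\le\sum_{j=0}^mc_jL_{k-D_j}+C,\qquad k>J.\tag{25}
$$

**Step 3, case (ii): Gaussian kernel.** Take $J=k-1$, with $Q\equiv1$ if $k=1$. Set
$$
g(u_k+z):=e^{-\|z\|^2/\sigma_{\rm i}^2}\,Q(z)\prod_{w}\Big(1-\frac{\langle z,w\rangle}{\|w\|^2}\Big),
$$
where $u_k+w$ ranges over the remote points. Then $g=0$ on $X_k$ and $g(u_k)=Q(0)$. The polynomial factor has degree at most $Nk\le M^2$. By (22) and Step 2, the moduli of its coefficients sum to at most
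$$
(J+1)!\,M^{2J}\big(1+\sqrt d\,M^{C_1+2}\big)^{Nk}\le M^{CNk}.
$$
The RKHS norm is translation invariant, and $z^\alpha e^{-\|z\|^2/\sigma_{\rm i}^2}$ has squared norm $\alpha!\,(\sigma_{\rm i}^2/2)^{|\alpha|}$ (Steinwart and Christmann, 2008, Section 4.4). Hence $\|g\|_{\mathcal H_K}\le M^{CNk}$. Using (6), (21), (22) and $J^2\le Nk$, we obtain
$$
L_k\le\sum_{j:\,D_j<k}L_{k-D_j}+CNk.\tag{26}
$$

**Step 4: conclusion.** In both cases $L_k$ is finite, which closes the induction. Let $\Theta_0:=0$ and $\Theta_k:=\max\{\Theta_{k-1},\tau^{-k}L_k\}$. By (4), the bounds of Step 3 imply
$$
\Theta_k\le\Theta_{k-1}+C\tau^{-k}\quad\text{in case (i)},\qquad\Theta_k\le\Theta_{k-1}+CNk\tau^{-k}\quad\text{in case (ii)}.
$$
Summing gives $L_k\le C\tau^k$ and $L_k\le CN\tau^k$, respectively. Step 1 completes the proof. $\blacksquare$

### B.5 Proof of Corollary 10

Let $L$ be the Lipschitz constant of $h$, and take $\lambda=e^{L\Delta t}$. We have $N\gamma=O(N^{-p}\sqrt{\log N})$, so $\Lambda^N\to e^{LT}$. For large $N$, Assumption 3(c) holds, $M=N^B$ satisfies (3), and $N\gamma\le N^{-1/2}$. In particular, $k_0\le\lceil2BC_0\rceil$.

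By Theorem 7, $E_{i,k}\le N^{-1/2}$ for $1\le k<k_0$, and $E_{i,k}\le N^{-B\tau^{k-k_0}}$ for $k\ge k_0$. This proves the upper bound with $c=\frac12\tau^{-\lceil2BC_0\rceil}$. The lower bounds follow from Theorem 9. Finally, $E_{i,N}=0$ by the last display in the proof of Lemma 13. Solving the two-sided bound for $k$ then gives the iteration count. $\blacksquare$

### B.6 Proof of Proposition 11

On $X_k$, we have $\mu_k=f_c$ and $\sigma_k=0$. By induction on $k$, it follows that $u_0,\dots,u_{k-1}\in X_k$ and $U^{(j)}_{i,k}=u_i$ for $i\le k$.

For $1\le k\le i<N$, put $p_{i,k}:=\sigma_k(U^{(1)}_{i,k})$. Condition on the earlier iterations and on all noise of iteration $k$ except $\xi^{(1)}_{i+1,k}$. The first coordinates of $U^{(1)}_{i+1,k}$ and $x_{i+1,k}$ are then Gaussian, with standard deviation at least $M^{-2}p_{i,k}$. Hence each of these two points lies at distance less than $M^{-9}p_{i,k}$ from a given point of $X_k\cup\{u_0,\dots,u_{N-1}\}$ with probability at most $M^{-7}$. There are at most $4N^4\le M^6$ such events. With probability at least $1-\delta$, none occurs.

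Order the pairs $(i,k)$ first by $k$ and then by $i$. For a given pair, let $v$ be the minimum of $1$ and all preceding values of $p$. Then
$$
\operatorname{dist}(U^{(1)}_{i,k},X_k)\ge M^{-9}v.
$$
For $i>k$, this follows from the previous paragraph. For $i=k$, the point is $u_k$. Its distance to $x_{i',k'}\in X_k$ is controlled by Assumption 5 if $k'=0$ or $i'\le k'$, and by the previous paragraph otherwise.

By (24), $p_{i,k}\ge M^{-C}v^\nu$. By induction, the $t$th value of $p$ is at least $M^{-C(1+\nu+\dots+\nu^{t-1})}$. The pair $(k,k)$ has position $t\le Nk$, and (1) gives $E_{k+1,k}\ge\omega\,\sigma_k(u_k)=\omega\,p_{k,k}$. Both claims follow. $\blacksquare$
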